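# SCALING SUMS OF MULTIPLICATIVE TRANSFORMATIONS IN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS, AND A KÖNIG THEOREM FOR MATRIX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that a transformation $X\mapsto\sum_k A_kXA_k^T$ of real symmetric matrices can be composed with multiplicative transformations so that all its semidefinite linear complementarity problems have nonempty bounded solution sets if and only if some linear combination of the $A_k$ is nonsingular. This is deduced from a min–max formula for linear spaces of matrices over an infinite field: the largest rank in such a space equals the least codimension of an irreducible algebraic cone of odd degree on which all its bilinear forms vanish.

**Key words.** Multiplicative transformations, Complementarity, Singular matrix spaces, Edmonds' problem.

**AMS subject classifications.** 90C33, 15A03, 14C17.

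## 1. Introduction.

Denote by $S^n$ the real symmetric $n\times n$ matrices, and let $X\succeq0$ mean that $X\in S^n$ is positive semidefinite. For a linear map $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem $\mathrm{SDLCP}(L,Q)$ asks for an $X$ with

$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad XY=0.$$

The map $L$ has the *Q-property* if a solution exists for every $Q$. It has the *$Q_b$-property* if, in addition, every solution set is bounded [12].

The multiplicative transformation of $A\in\mathbb R^{n\times n}$ is $M_A(X):=AXA^T$. Balaji and Parthasarathy [2] proved that for normal $A$ it has the Q-property exactly when $A$ or $-A$ is positive definite. Two steps in their proof are that singular matrices and skew-symmetric matrices never give the Q-property. See [15] for recent work on $M_A$. The model for such results is a theorem of Murty [14] on the standard linear complementarity problem.

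**THEOREM 1.1.** *An entrywise nonnegative square matrix has the Q-property if and only if its diagonal is positive.*

The solution sets are then bounded as well. Thus the rows of a nonnegative matrix can be permuted to give the $Q_b$-property exactly when its bipartite graph has a perfect matching. For the semidefinite cone, the automorphisms $M_B$ take the place of permutations. The completely positive maps

$$L=M_{A_1}+\cdots+M_{A_m}\tag{1.1}$$

take the place of nonnegative matrices. This leads to the question of when some $M_BLM_C$ has the $Q_b$-property.

To answer it we need a matching theorem for matrix spaces. Let $F$ be an infinite field with algebraic closure $\bar F$, and let $\mathcal A\subseteq F^{p\times n}$ be a linear space. Write $\operatorname{rk}\mathcal A$ for the largest rank of a matrix in $\mathcal A$, and put

$$Z(\mathcal A):=\{(x,y)\in\bar F^n\times\bar F^p:\ y^TAx=0\text{ for all }A\in\mathcal A\}.$$

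The next theorem is König's when $\mathcal A$ is spanned by matrix units. In general it is the Rado–Edmonds theorem, in the form given by Lovász [13].

**THEOREM 1.2.** *If $\mathcal A$ is spanned by matrices of rank one, then $\operatorname{rk}\mathcal A$ is the least codimension in $\bar F^{n+p}$ of a product $E\times K$ of subspaces contained in $Z(\mathcal A)$.*

Determining $\operatorname{rk}\mathcal A$ for an arbitrary space is Edmonds' problem [4]. Min–max formulas are known for some further special classes [13], but the formula of Theorem 1.2 already fails for the $3\times3$ skew-symmetric matrices. Its minimum is in general the *noncommutative rank* [6], an upper bound for $\operatorname{rk}\mathcal A$. This is the invariant that governs approximate scaling of (1.1) to a doubly stochastic map [8, 9]. Minimizing over all subvarieties of $Z(\mathcal A)$ gives instead the *geometric rank* [11], a lower bound.

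In this paper we prove that minimizing over the irreducible algebraic cones of **odd degree** gives exactly $\operatorname{rk}\mathcal A$, for every matrix space over an infinite field (Theorem 2.9). A minimizing cone is constructed explicitly. Theorem 1.2 and the Tutte–Berge formula follow in a few lines.

Real varieties of odd degree have real points, and this settles the complementarity question. Some $M_BLM_C$ has the $Q_b$-property if and only if $A_1,\dots,A_m$ span a nonsingular matrix (Theorem 2.16). Theorem 2.14 gives the corresponding statement for every value of the rank. Boundedness of the solution sets cannot be omitted (Example 2.15). The rank formula is a structural result, and we do not obtain a deterministic polynomial algorithm from it.

The closest earlier result known to us is the version of the Amer–Brumer theorem due to Colliot-Thélène and Levine [3]. It compares zero-cycles on the common zero set of several forms with zero-cycles on their generic combination, and our Lemma 2.12 can also be approached in that way. The construction below is different. Chern classes were applied to spaces of bounded rank by Eisenbud and Harris [5].

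Our notation is as follows. We write $\langle X,Y\rangle=\operatorname{tr}XY$ on $S^n$, and $\mathrm{SOL}(L,Q)$ for the solution set of $\mathrm{SDLCP}(L,Q)$. The matrix units are $E_{ij}$, and $\mathcal Ax=\{Ax:A\in\mathcal A\}$. The symbol $\mathbb P$ denotes the variety of lines in a vector space, a cone or a vector bundle.

## 2. Main Results.

We first fix the terminology.

**DEFINITION 2.1.** An *algebraic cone* is an irreducible Zariski closed set $W\subseteq\bar F^N$, other than $\{0\}$, that is stable under multiplication by scalars. Its degree is the degree of the projective variety $\mathbb PW$. We call $W$ an *odd cone* if this degree is odd.

**EXAMPLE 2.2.** Every nonzero linear subspace is an odd cone. If $\mathcal A$ consists of all real skew-symmetric matrices of order $n\ge2$, then $Z(\mathcal A)$ is the set of linearly dependent pairs $(x,y)$. This is the cone over the Segre variety $\mathbb P^1\times\mathbb P^{n-1}$, which has codimension $n-1$ and degree $n$. It is odd exactly when $\operatorname{rk}\mathcal A=n-1$.

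**DEFINITION 2.3.** A *scaling* of $L:S^n\to S^n$ is a map $M_BLM_C$ with $B,C\in\mathbb R^{n\times n}$ nonsingular. A *principal subtransformation* of $L$ is a map $X\mapsto V^TL(VXV^T)V$ on $S^l$, where $l\ge1$ and $V\in\mathbb R^{n\times l}$ has orthonormal columns.

The following identities are checked by expanding both sides.

**PROPOSITION 2.4.** *Let $L$ be given by* (1.1).

1. *$M_BLM_C=\sum_kM_{BA_kC}$, and the principal subtransformation defined by $V$ is $\sum_kM_{V^TA_kV}$.*
2. *If $X=\sum_ix_ix_i^T$, then $\langle L(X),X\rangle=\sum_{i,j,k}(x_i^TA_kx_j)^2$.*
3. *$L(xx^T)x=\sum_k(x^TA_kx)A_kx$.*

We need four standard facts from intersection theory; see [7, Sections 1.8, 1.9, 3.1, 3.2 and 14.1]. Here $CH_d$ is the group of $d$-dimensional cycles modulo rational equivalence. We write $c=1+c_1+c_2+\cdots$ for the total Chern class and $\int$ for the degree of the zero-dimensional part of a class.

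**THEOREM 2.5.** *The following hold over an algebraically closed field.*

1. *If $P$ is closed in $H$, then $CH_d(P)\to CH_d(H)\to CH_d(H\setminus P)\to0$ is exact.*
2. *If $\pi:G\to\mathbb P^s$ is a vector bundle of rank $e$ and $0\le j\le s$, then $CH_{j+e}(G)$ is generated by $\pi^{-1}(\mathbb P^j)$, for any linear subspace $\mathbb P^j$.*
3. *Let $T$ be an irreducible projective variety of dimension $d$. If a vector bundle $\mathcal G$ of rank $d$ on $T$ has a section whose zero scheme is one reduced point, then $\int_Tc_d(\mathcal G)=1$.*
4. *For a nonzero vector bundle $\mathcal E$ on such a variety $T$,*
$$\int_{\mathbb P\mathcal E}c_1(\mathcal O(1))^{\dim\mathbb P\mathcal E}=\int_Tc(\mathcal E)^{-1}.$$

Our first lemma shows that an odd cone bounds the rank, just as a zero block does.

**LEMMA 2.6.** *Let $A\in\bar F^{p\times n}$. If $y^TAx$ vanishes on an odd cone $W\subseteq\bar F^n\times\bar F^p$, then $\operatorname{rank}A\le\operatorname{codim}W$.*

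*Proof.* Put $N=n+p$, $\rho=\operatorname{rank}A$ and $a=\operatorname{codim}W$. Suppose that $a<\rho$. The form is then nonzero, so $1\le a\le\rho-1$. After linear changes of $x$ and $y$, the variety $\mathbb PW$ lies on the quadric

$$H=\{x_1y_1+\cdots+x_\rho y_\rho=0\}\subseteq\mathbb P^{N-1}.$$

Let $P\subseteq H$ be the linear subspace $x_1=\cdots=x_\rho=0$. Its dimension $N-1-\rho$ is smaller than $d:=\dim\mathbb PW=N-1-a$. By Theorem 2.5(1), restriction is an isomorphism $CH_d(H)\cong CH_d(H\setminus P)$.

Once $(x_1,\dots,x_\rho)\ne0$ is fixed, the equation of $H$ is a nonzero linear condition on the other $N-\rho$ coordinates. Hence the projection

$$H\setminus P\to\mathbb P^{\rho-1},\qquad [x,y]\mapsto[x_1:\cdots:x_\rho],$$

is a vector bundle of rank $N-\rho-1$. Apply Theorem 2.5(2) with $j=\rho-a$. It follows that $CH_d(H)$ is generated by

$$H'=\Big\{x_i=0\ \text{ for } j+1<i\le\rho,\qquad \sum_{i=1}^{j+1}x_iy_i=0\Big\}.$$

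Since $j\ge1$, this is an irreducible quadric in a linear subspace, and it has degree two. Rational equivalence preserves degree. Therefore $\deg W$ is even, contrary to the hypothesis. □

We now construct an odd cone that attains this bound. Let $\mathcal A\subseteq F^{p\times n}$ have $\operatorname{rk}\mathcal A=r<n$, and let $\bar{\mathcal A}$ be its span over $\bar F$. As $F$ is infinite, $\mathcal A$ is Zariski dense in $\bar{\mathcal A}$, and so $\operatorname{rk}\bar{\mathcal A}=r$. Put

$$J:=\{(A,x)\in\bar{\mathcal A}\times\bar F^n:\ \operatorname{rank}A=r,\ Ax=0\}.$$

Let $\Gamma$ be the Zariski closure of the projection of $J$ to $\bar F^n$. Define

$$u:=\max_{x\in\Gamma}\dim\bar{\mathcal A}x,\qquad \Gamma^\circ:=\{x\in\Gamma\setminus\{0\}:\ \dim\bar{\mathcal A}x=u\},$$

and let $W(\mathcal A)$ be the Zariski closure of

$$W^\circ:=\{(x,y):\ x\in\Gamma^\circ,\ \ y^TAx=0\text{ for all }A\in\mathcal A\}.$$

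**LEMMA 2.7.** *The set $\Gamma$ is an algebraic cone of dimension $n-r+u$. The set $W(\mathcal A)$ is an algebraic cone of codimension $r$ contained in $Z(\mathcal A)$, and its points with coordinates in $F$ are Zariski dense in it.*

*Proof.* The variety $J$ is a vector bundle of rank $n-r>0$ over a nonempty open subset of $\bar{\mathcal A}$. Thus it is irreducible of dimension $\dim\mathcal A+n-r$. Consequently $\Gamma$ is an algebraic cone, and $\Gamma^\circ$ is open and dense in it.

A nonempty fibre of $J\to\Gamma$ over a point $x\in\Gamma^\circ$ is an open subset of the linear space $\{A\in\bar{\mathcal A}:Ax=0\}$. It therefore has dimension $\dim\mathcal A-u$, and this gives $\dim\Gamma=n-r+u$.

The set $W^\circ$ is a vector bundle of rank $p-u$ over $\Gamma^\circ$. Hence it is irreducible of dimension $n+p-r$. It lies in $Z(\mathcal A)$ and is stable under nonzero scalars.

The kernel of a matrix over $F$ has a basis over $F$. So the $F$-points are dense in $J$, and hence in $\Gamma^\circ$. The fibre of $W^\circ$ over an $F$-point also has a basis over $F$, which proves the last assertion. □

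The next lemma is the central step.

**LEMMA 2.8.** *The degree of $W(\mathcal A)$ is odd.*

*Proof.* The rule $[x]\mapsto\bar{\mathcal A}x$ is a morphism from $\mathbb P\Gamma^\circ$ to the Grassmannian $\mathrm{Gr}(u,p)$. Let

$$T\subseteq\mathbb P^{n-1}\times\mathrm{Gr}(u,p)$$

be the closure of its graph. Then $T$ is an irreducible projective variety of dimension $d:=u+n-r-1$. The projection $T\to\mathbb P\Gamma$ is an isomorphism over $\mathbb P\Gamma^\circ$.

Let $\mathcal L$ and $\mathcal U$ be the tautological bundles on $T$, with fibres $\bar Fx$ and $U$ at the point $([x],U)$. Put $h=c_1(\mathcal L^*)$ and define integers

$$a_i:=\int_Tc_i(\mathcal U)\,h^{d-i},\qquad 0\le i\le u.$$

We shall prove that

$$\sum_{i=0}^ua_i=1\qquad\text{and}\qquad\sum_{i=0}^u(-1)^ia_i=\deg W(\mathcal A).\tag{2.1}$$

The two sums have the same parity, so this will prove the lemma.

For the first identity, choose $(A_0,x_0)\in J$ with $x_0\in\Gamma^\circ$. Choose linear forms $\ell_1,\dots,\ell_{n-r-1}$ whose common kernel in $\ker A_0$ is the line through $x_0$. The closed condition $A_0x\in U$ holds on the graph, and hence on all of $T$. Thus

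$$x\mapsto\big(A_0x,\ \ell_1(x),\dots,\ell_{n-r-1}(x)\big)$$

is a section of the rank $d$ bundle

$$\mathcal G:=(\mathcal U\otimes\mathcal L^*)\oplus(\mathcal L^*)^{\oplus(n-r-1)}.$$

Because $\mathcal U$ is a subbundle of the trivial bundle $\mathcal O^p$, the zero scheme of this section is defined on $T$ by the linear equations $A_0x=0$ and $\ell_i(x)=0$. In $\mathbb P^{n-1}$ these equations define the reduced point $[x_0]$. Over a neighbourhood of that point, $T\to\mathbb P^{n-1}$ is a closed embedding. So the zero scheme is one reduced point. Theorem 2.5(3) gives

$$1=\int_Tc_d(\mathcal G)=\int_Th^{n-r-1}\sum_{i=0}^uc_i(\mathcal U)h^{u-i}=\sum_{i=0}^ua_i.$$

For the second identity, let $\mathcal U^\perp\subseteq\mathcal O^p$ be the annihilator of $\mathcal U$, and put

$$\mathcal E:=\mathcal L\oplus\mathcal U^\perp\subseteq\mathcal O^{n+p}.$$

The natural map $\mathbb P\mathcal E\to\mathbb P^{n+p-1}$ carries the dense open set where $x\in\Gamma^\circ$ isomorphically onto $\mathbb PW^\circ$. Indeed, on that set the base point $([x],\bar{\mathcal A}x)$ is a regular function of $[x,y]$. The map is therefore birational onto $\mathbb PW(\mathcal A)$. By the projection formula and Theorem 2.5(4),

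$$\deg W(\mathcal A)=\int_Tc(\mathcal E)^{-1}.$$

The exact sequence $0\to\mathcal U^\perp\to\mathcal O^p\to\mathcal U^*\to0$ shows that $c(\mathcal U^\perp)^{-1}=c(\mathcal U^*)$. Also $c(\mathcal L)=1-h$. Hence

$$c(\mathcal E)^{-1}=(1+h+h^2+\cdots)\sum_{i=0}^u(-1)^ic_i(\mathcal U).$$

Taking the part of degree $d$ gives the second identity in (2.1). □

These lemmas yield the rank formula.

**THEOREM 2.9.** *Let $F$ be an infinite field and let $\mathcal A\subseteq F^{p\times n}$ be a linear space. Then*

$$\max_{A\in\mathcal A}\operatorname{rank}A=\min\{\operatorname{codim}W:\ W\subseteq Z(\mathcal A)\text{ is an odd cone}\},$$

*where codimension is taken in $\bar F^{n+p}$. The minimum is attained by a cone that is stable under $(x,y)\mapsto(x,0)$ and whose $F$-points are Zariski dense.*

*Proof.* Lemma 2.6 gives the inequality $\le$. If $\operatorname{rk}\mathcal A=n$, equality is attained by $\{0\}\times\bar F^p$. Otherwise it is attained by $W(\mathcal A)$, by Lemmas 2.7 and 2.8. □

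**EXAMPLE 2.10.** We recover two classical formulas. In each case let $W$ be a minimizing cone, of codimension $r=\operatorname{rk}\mathcal A$.

Suppose that $\mathcal A$ is spanned by matrices $b_ka_k^T$. Since $W$ is irreducible, for each $k$ one of the forms $a_k^Tx$ and $b_k^Ty$ vanishes on it. These forms define a product of subspaces with $W\subseteq E\times K\subseteq Z(\mathcal A)$. Its codimension is at most $r$, and Theorem 1.2 follows.

Next let $G$ be a graph with matching number $\nu$. Let $\mathcal A$ be the real span of the matrices $E_{ij}-E_{ji}$, where $ij$ is an edge. Then $r=2\nu$; see [13]. Let $S$ be the set of vertices $i$ for which both $x_i$ and $y_i$ vanish on $W$. At a general point of $W$, the pairs $(x_i,y_i)$ with $i\notin S$ are nonzero, and adjacent pairs are proportional. Thus $x_iy_j=x_jy_i$ on $W$ whenever $i$ and $j$ lie in the same component $C$ of $G-S$.

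Delete the coordinates indexed by $S$, and apply Lemma 2.6 to a block diagonal matrix with a skew-symmetric block of largest rank for each $C$. This gives

$$2\nu-2|S|\ \ge\ \sum_C2\lfloor|C|/2\rfloor,$$

which is the nontrivial half of the Tutte–Berge formula.

For arbitrary spaces we obtain the following structure. The deletion of rows and columns in item 3 is in the spirit of Atkinson and Lloyd [1], and the count of quadrics in its proof is Castelnuovo's.

**COROLLARY 2.11.** *Let $F$ be infinite and let $\mathcal A\subseteq F^{p\times n}$ be a linear space with $\operatorname{rk}\mathcal A=r$.*

1. *If $\mathcal B\subseteq F^{p\times n}$ is a linear space and $Z(\mathcal B)$ contains the $F$-points of $Z(\mathcal A)$, then $\operatorname{rk}\mathcal B\le r$.*
2. *If $\mathcal A$ is maximal among spaces of rank $r$, then it consists of all matrices whose bilinear forms vanish on a single odd cone of codimension $r$.*
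3. *There are subspaces $E\subseteq F^n$ and $K\subseteq F^p$, of codimensions $s$ and $t$, such that the forms $y^TAx$ restricted to $E\times K$ make up a space of rank $e=r-s-t$ and of dimension at most $e(e+1)/2$.*

*Proof.* Take $W$ as in the last sentence of Theorem 2.9. In item 1, density gives $W\subseteq Z(\mathcal B)$, and Lemma 2.6 applies. For item 2, the matrices whose forms vanish on $W$ make up a space that contains $\mathcal A$ and has rank at most $r$.

For item 3, the two additional properties of $W$ show that its span is the extension to $\bar F$ of a product $E\times K$. In this span $W$ has codimension $e=r-s-t$. The restricted space has rank at most $e$ by Lemma 2.6. Its rank is at least $e$, because deleting a row or a column lowers rank by at most one.

It remains to show that if an algebraic cone $W$ has codimension $e$ in its span, then at most $e(e+1)/2$ independent quadratic forms on that span vanish on $W$. This is clear for $e=0$, so let $e>0$. The vectors $v$ with $W+\bar Fv\subseteq W$ form a linear subspace properly contained in $W$. Choose a smooth point $v$ of $W$ outside this subspace. The closure $W'$ of $W+\bar Fv$ is an algebraic cone of codimension $e-1$.

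If a quadratic form $q$ vanishes on $W$, then $dq_v$ annihilates the tangent space at $v$. These differentials therefore lie in a space of dimension $e$. If also $dq_v=0$, then $q(w+\lambda v)=q(w)$, so $q$ vanishes on $W'$. Induction gives the bound $e+e(e-1)/2$. □

We now return to real square matrices. A single singular matrix, like a single skew-symmetric one, has a nonzero $x$ with $x^TAx=0$. The next lemma provides one such vector for a whole space of singular matrices.

**LEMMA 2.12.** *Let $\mathcal A\subseteq\mathbb R^{n\times n}$ be a linear space. Every subspace of $\mathbb R^n$ of dimension greater than $\operatorname{rk}\mathcal A$ contains a unit vector $x$ such that $x^TAx=0$ for all $A\in\mathcal A$.*

*Proof.* Put $r=\operatorname{rk}\mathcal A$. Theorem 2.9 gives an odd cone $W\subseteq Z(\mathcal A)\subseteq\mathbb C^{2n}$ of codimension $r$ whose real points are Zariski dense. In particular, $W$ is stable under complex conjugation.

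We use the classical parity argument. There is a nonempty Zariski open set of $(r+1)$-dimensional subspaces of $\mathbb C^{2n}$ that meet $W$ in exactly $\deg W$ lines. The real subspaces whose complexifications lie in this set are dense in the real Grassmannian, in the usual topology. For each of them, conjugation permutes an odd number of lines. It fixes one, and that line contains a real unit vector. By compactness of the sphere, *every* real subspace of dimension $r+1$ contains a unit vector of $W$.

Apply this to $\{(x,x):x\in V\}$, where $V$ is an $(r+1)$-dimensional subspace of the given one, and normalize $x$. □

The existence result we need follows from the usual truncation argument for copositive problems.

**LEMMA 2.13.** *Let $L$ be given by* (1.1), *and suppose that the span of the $A_k$ contains a matrix $P\succeq0$. If $Q\in S^n$ is positive definite on $\ker P$, then $\mathrm{SOL}(L,Q)$ is nonempty and bounded.*

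*Proof.* All solutions lie in

$$D:=\{X\succeq0:\ \langle L(X)+Q,X\rangle\le0\}.$$

By Proposition 2.4(2), $\langle L(X),X\rangle\ge0$ for $X\succeq0$. Hence $\langle Q,X\rangle\le0$ on $D$.

Suppose that $D$ is unbounded. Dividing an unbounded sequence by its traces and passing to a limit, we obtain $X_0\succeq0$ of trace one with

$$\langle L(X_0),X_0\rangle=0,\qquad\langle Q,X_0\rangle\le0.$$

Write $X_0=\sum_ix_ix_i^T$. Proposition 2.4(2) gives $x_i^TA_kx_i=0$ for all $i$ and $k$. Hence $x_i^TPx_i=0$, so each $x_i$ lies in $\ker P$. Then $\langle Q,X_0\rangle>0$, a contradiction. Thus $D$ is bounded.

Choose $\tau$ larger than every trace on $D$, and let $\Delta=\{X\succeq0:\operatorname{tr}X\le\tau\}$. Let $\Pi_\Delta$ be the nearest point projection onto $\Delta$. By Brouwer's theorem, $X\mapsto\Pi_\Delta(X-L(X)-Q)$ has a fixed point $X$. With $Y=L(X)+Q$, we have

$$\langle Y,X'-X\rangle\ge0\qquad\text{for all }X'\in\Delta.$$

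Taking $X'=0$ shows that $X\in D$, so $\operatorname{tr}X<\tau$. Taking $X'=X+\varepsilon vv^T$ with small $\varepsilon>0$ then shows that $Y\succeq0$. Therefore $\langle X,Y\rangle=0$, and $XY=0$. □

We can now read the rank of a matrix space from its complementarity problems.

**THEOREM 2.14.** *Let $L$ be given by* (1.1), *and let $r$ be the largest rank in the span of the $A_k$. Consider the subspaces $N\subseteq\mathbb R^n$ for which there is a scaling $L'$ of $L$ such that $\mathrm{SOL}(L',Q)$ is nonempty and bounded whenever $Q$ is positive definite on $N$. The least dimension of such a subspace is $n-r$. It is attained with $L'=M_BL$ and $B$ orthogonal.*

*Proof.* Let $A$ be a matrix of rank $r$ in the span. By the polar decomposition, $P:=BA\succeq0$ for some orthogonal $B$. Apply Lemma 2.13 to $M_BL=\sum_kM_{BA_k}$. It shows that $N=\ker P$ has the required property, and $\dim N=n-r$.

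Conversely, let $L'=M_BLM_C$ be any scaling, and let $\dim N<n-r$. The span of the matrices $BA_kC$ has rank $r$, and $\dim N^\perp>r$. By Lemma 2.12, there is a unit vector $x\in N^\perp$ with $x^TBA_kCx=0$ for every $k$.

The matrix $Q=I-xx^T$ is positive semidefinite, and it is positive definite on $N$. For every $t\ge0$, the matrix $L'(txx^T)+Q$ is positive semidefinite and annihilates $x$, by Proposition 2.4(3). Thus $\mathrm{SOL}(L',Q)$ contains the unbounded ray $\{txx^T:t\ge0\}$. □

For a single multiplicative transformation, the Q-property alone forces nonsingularity. For sums it does not, even when $n$ is large.

**EXAMPLE 2.15.** Let $n\ge3$. Take $A_k=E_{nk}-2E_{kn}$ for $k<n$, and $A_n=E_{nn}$. Every matrix in their span has rank at most two. We show that $L=\sum_kM_{A_k}$ has the Q-property. Write

$$Q=\begin{pmatrix}R&b\\b^T&\gamma\end{pmatrix},\qquad X=s\begin{pmatrix}w\\1\end{pmatrix}\begin{pmatrix}w\\1\end{pmatrix}^T.$$

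Then

$$Y=L(X)+Q=\begin{pmatrix}R+4sI&b-2sw\\(b-2sw)^T&\gamma+s+s\|w\|^2\end{pmatrix}.$$

Suppose that $s>0$, that $R+2sI\succeq0$, and that

$$(R+2sI)w=-b,\qquad\phi(s,w):=\gamma+s+b^Tw-s\|w\|^2=0.\tag{2.2}$$

Then $Y$ annihilates $(w^T,1)^T$ and has a positive definite leading block. So $Y\succeq0$ and $X$ is a solution.

Put $s_0=\max\{0,-\lambda_{\min}(R)/2\}$, and let $w(s)=-(R+2sI)^{-1}b$ for $s>s_0$. The function $\phi(s,w(s))$ tends to $+\infty$ with $s$. If it has a zero, we are done. Otherwise it is positive on $(s_0,\infty)$, so $b^T(R+2sI)^{-1}b$ stays bounded as $s\downarrow s_0$. Hence $b\perp\ker(R+2s_0I)$, and $w(s)$ tends to a vector $w_0$ with

$$(R+2s_0I)w_0=-b,\qquad\phi(s_0,w_0)\ge0.$$

If $s_0>0$, adding a suitable vector of the nonzero space $\ker(R+2s_0I)$ to $w_0$ gives (2.2). If $s_0=0$, the last display and $R\succeq0$ imply $Q\succeq0$, so $X=0$ is a solution.

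We arrive at the answer to the question raised in the introduction.

**THEOREM 2.16.** *Let $A_1,\dots,A_m\in\mathbb R^{n\times n}$ span the space $\mathcal A$, and let $L(X)=\sum_kA_kXA_k^T$. The following conditions are equivalent.*

(i) *$\mathcal A$ contains a nonsingular matrix.*

(ii) *$Z(\mathcal A)\subseteq\mathbb C^{2n}$ contains no odd cone of dimension greater than $n$.*

(iii) *$M_BL$ has the $Q_b$-property for some orthogonal $B$.*

(iv) *Some scaling of $L$ has the $Q_b$-property.*

(v) *For some scaling of $L$, every principal subtransformation has the Q-property.*

(vi) *For some spanning set $C_1,\dots,C_l$ of $\mathcal A$ and some scaling $L'$ of $\sum_jM_{C_j}$, the problem $\mathrm{SDLCP}(L',Q)$ has exactly one solution for every $Q\in S^n$.*

*Proof.* Theorem 2.9 gives the equivalence of (i) and (ii). Theorem 2.14, with $N=\{0\}$, gives the equivalence of (i), (iii) and (iv). Applied to the $C_j$, it also shows that (vi) implies (i).

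If (i) fails, Lemma 2.12 gives, for each scaling, a unit vector whose principal subtransformation on $S^1$ is zero. The zero map does not have the Q-property. Hence (v) implies (i).

Now let $A\in\mathcal A$ be nonsingular and put $B=A^{-1}$. If $V$ has orthonormal columns, the span of the matrices $V^TBA_kV$ contains the identity. Lemma 2.13 therefore gives (v).

Finally, take the spanning set $A,\varepsilon A_1,\dots,\varepsilon A_m$. Scaling by $M_B$ gives $L'(X)=X+\varepsilon^2M_BL(X)$. Let $\Pi$ be the nearest point projection onto the positive semidefinite cone. The solutions of $\mathrm{SDLCP}(L',Q)$ are the fixed points of

$$X\mapsto\Pi\big(-Q-\varepsilon^2M_BL(X)\big).$$

For sufficiently small $\varepsilon>0$, this map is a contraction for every $Q$. This proves (vi). □

**REMARK 2.17.** Deciding whether a given map (1.1) with rational coefficients has the $Q_b$-property is co-NP-hard. Indeed, the proofs of Lemma 2.13 and Theorem 2.14 show that the property holds exactly when the forms $x^TA_kx$ have no common nonzero real zero. The forms $x_i^2-x_1^2$ and $(a^Tx)^2$ encode the partition problem.

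By Theorem 2.16, deciding whether *some scaling* has the property is the nonsingularity case of Edmonds' problem, and so takes randomized polynomial time. If (i) holds, a combination $A$ with independent uniform coefficients in $\{1,\dots,2n\}$ is nonsingular with probability at least $1/2$, by the Schwartz–Zippel lemma. Then $M_{A^{-1}}L$ has the $Q_b$-property by Lemma 2.13. A deterministic polynomial test would imply circuit lower bounds [10].
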